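\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mon}{\mathrm{mon}}
\newcommand{\srv}{\mathrm{srv}}
\newcommand{\buf}{\mathrm{buf}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\comp}{\mathrm{comp}}
\newcommand{\bd}{\boldsymbol{\delta}}

\begin{document}
\title{A Tagged-Packet Proof of the Age Equations for Time-Varying Multi-Priority Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Karasakal, Li, and Uysal showed that the mean Age of Information (AoI) and mean Peak AoI (PAoI) of a Markovian priority queue with latest-only buffers and periodic rates are determined by a finite linear system of ordinary differential equations (ODEs). We give a short, self-contained proof. The matrix that multiplies the age moments is the subgenerator of a finite Markov chain that follows one tagged packet. The age of a packet is the time for which it has been present, and the expectation of this identity is the variation-of-constants formula for the ODE system. No small-time expansion or continuous-state generator is needed. We assume only locally integrable rates and initial ages of finite mean, and we obtain the PAoI formula whenever both of its sides are defined. The same chain shows that all solutions of total probability one converge exponentially to a unique periodic steady state if and only if every arrival and service rate has a positive integral over a period. This condition is missing from the original convergence theorem.
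\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}

Age of Information (AoI) is the age of the newest update that a receiver holds~\cite{kaul2012}. On a satellite or duty-cycled link, the rates at which updates are generated and delivered follow a cycle, and several streams compete for each contact. The mean age of a stream is then a function of time, and it depends on the traffic of the other streams.

Karasakal, Li, and Uysal~\cite{klu} analyzed this situation for a single server with non-preemptive priorities and one latest-only buffer per class. Their main theorem states that the first moments of the ages, split according to the state of the queue, solve a closed linear ODE system, from which the mean AoI and mean Peak AoI (PAoI) can be read. Their proof treats the ages at the destination, in service, and in the buffers by three separate expansions over a short time interval.

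This paper derives the three equations at once from an elementary fact: \textit{the age of a packet never jumps}. The recorded ages jump only because packets move from buffer to server to destination, or are discarded. It therefore suffices to follow the position of one packet together with the state of the queue, and this pair takes finitely many values.

\subsection{Related Work}

The shortest earlier route to such equations that we know is the stochastic hybrid systems (SHS) method of Yates and Kaul~\cite{yates2019}, developed further in~\cite{yates2020}. It forms the joint process of the queue and all continuous ages, assigns a reset matrix to each transition, evaluates the extended generator on unbounded test functions, and invokes Dynkin's formula in the form given by Hespanha~\cite{hespanha2006}. The rates in~\cite{yates2019,yates2020} are constant, but Hespanha's framework permits time dependence, so the ODEs of~\cite{klu} can also be reached this way. The analytic work then lies in the quoted formula for the hybrid process. Our proof needs only the forward equation of a finite chain, which is already used to describe the queue. The SHS method, for its part, covers more general resets than we consider.

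The closest idea to ours is the absorbing Markov chain method of Akar and Gamgam~\cite{akar2023}; see also~\cite[Sec.~3]{akar2024} and the recent application~\cite{akar2026}. That method tags a packet when it is generated, follows it until it is discarded or superseded, and obtains stationary AoI distributions. We borrow the tagging. We place the tag at an arbitrary time and position, and identify the resulting generator with the coefficients of the transient moment equations.

Writing a duration as the integral of a presence indicator is the familiar device behind Little's law; for non-stationary versions of that law, see~\cite{bertsimas1997}. Linear equations for the mean age of matter moving between compartments are also known~\cite{rasmussen2016}. Our convergence proof uses Doeblin's classical minorization argument. No result of the papers cited here is assumed in the proofs.

\subsection{Contributions}

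\begin{enumerate}
\item \textbf{One identity for all age equations.}
We prove the main theorem of~\cite{klu} by averaging one sample-path identity. The rates need only be locally integrable, and the initial ages need only have finite means.

\item \textbf{Peak age without regularity of the rates.}
Two inclusions of events give the PAoI formula whenever both of its sides are defined. This covers such instants even when the service rate is zero there, as at the start of a contact window in the example of~\cite{klu}.

\item \textbf{The exact condition for convergence.}
The convergence theorem of~\cite{klu} is stated without a positivity assumption, and it needs one. We prove that its conclusion holds exactly when every arrival and service rate has a positive integral over a period. Under this condition, the fixed-point iteration of~\cite{klu} converges as well.
\end{enumerate}

\section{Model and Formulation}\label{sec:model}
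\subsection{System Model}

We use the model of~\cite{klu}. One server is shared by $N$ classes, each with a buffer for one packet. A state $s=(J,B_1,\ldots,B_N)$ records the class $J$ in service and the buffer occupancies $B_i\in\{0,1\}$. The state space $\mathcal{Q}$ consists of the idle state $(0,\ldots,0)$ and all states with $1\le J\le N$. Let $\nxt(s)$ be the least $i$ with $B_i(s)=1$, or $0$ if all buffers are empty.

The system is driven by $2N$ independent Poisson clocks, which are also independent of the initial condition.
\begin{itemize}
\item \textbf{Arrivals:} Clock $\mathsf{A}_i$ has rate $\lambda_i(t)$, and each ring generates a class-$i$ packet. The packet enters service if the server is idle. Otherwise it enters buffer $i$, and any packet already there is discarded.
\item \textbf{Service:} Clock $\mathsf{S}_i$ has rate $\mu_i(t)$. A ring in state $s$ is ignored unless $J(s)=i$. In that case the packet in service is delivered, and the packet in buffer $\nxt(s)$ enters service; if $\nxt(s)=0$, the server becomes idle. The new state is denoted by $\mathrm{dest}(s)$.
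\item \textbf{Rates:} All rates are nonnegative, $T$-periodic, and integrable over a period. They may be discontinuous and may vanish during outages.
\end{itemize}
Almost surely, a bounded interval contains finitely many rings and no two rings coincide. Paths are taken right-continuous. Solutions of ODEs are locally absolutely continuous and satisfy their equations almost everywhere, including at every time where the rates are continuous.

\subsection{Age of Information}

For each class $i$, a \textit{monitor} at the destination holds the newest delivered packet, whose age is $\Delta_i(t)$. Packets of a class are served in order of generation, so each class-$i$ delivery displaces the packet in monitor $i$. At time $0$ every monitor holds a packet, and the ages of all packets present have finite means.

The mean AoI is $\bar\Delta_i(t)=\E[\Delta_i(t)]$. Let $\mathcal{E}_i(t,t+h)$ be the event that a class-$i$ service ends in $(t,t+h)$. When this event has positive probability for all $h>0$, the mean PAoI is
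\begin{equation}
\hat\Delta_i(t)=\lim_{h\downarrow0}\E\bigl[\Delta_i^-(t)\mid\mathcal{E}_i(t,t+h)\bigr].
\end{equation}
Here $\Delta_i^-(t)$ is the left limit, with $\Delta_i^-(0)=\Delta_i(0)$.

\subsection{Continuous-Time Markov Chain Formulation}

We use one standard fact, Kolmogorov's forward equation for a finite chain. Suppose that each clock $c$, of rate $r_c(t)$, acts on a finite set by a fixed map with zero-one matrix $\mathbf{R}_c$. Then the transition matrix from time $u$ to time $t$ satisfies\footnote{For completeness, put $\mathbf{K}=\sum_c r_c\mathbf{R}_c$ and $r=\sum_c r_c$. Summing over the number, types, and times of the rings gives $\mathbf{U}(u,t)=e^{-\int_u^t r}\,\mathbf{H}(t)$, where $\mathbf{H}(t)=\mathbf{I}+\sum_{j\ge1}\int_{u<t_1<\cdots<t_j<t}\mathbf{K}(t_1)\cdots\mathbf{K}(t_j)\,dt_1\cdots dt_j$. Thus $\mathbf{H}(t)=\mathbf{I}+\int_u^t\mathbf{H}\mathbf{K}$, and the product rule gives the equation for locally integrable rates.}
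\begin{equation}\label{eq:forward}
\partial_t\mathbf{U}(u,t)=\mathbf{U}(u,t)\sum_c r_c(t)(\mathbf{R}_c-\mathbf{I}),\qquad \mathbf{U}(u,u)=\mathbf{I}.
\end{equation}
The sum is the generator of the chain.

The queue state $q(t)$ is such a chain. Its generator is denoted by $\mathbf{Q}(t)$, and its distribution, a row vector, solves $\dot{\mathbf{p}}=\mathbf{p}\mathbf{Q}$. An arrival that replaces a waiting packet does not change $q$ and contributes nothing to $\mathbf{Q}$. We write $J(t)=J(q(t))$ and $\pi_i(t)=\Pr\{J(t)=i\}$.

\subsection{Auxiliary Age Variables}

Let $Y(t)$ and $Z_i(t)$ be the ages of the packets in service and in buffer $i$, each set to zero when there is no such packet. The moment row vectors $\mathbf{a}_i,\mathbf{y},\mathbf{z}_i$ are indexed by $s\in\mathcal{Q}$ and have entries
\begin{equation}
a_{i,s}(t)=\E[\Delta_i(t)1\{q(t)=s\}],\quad
y_s(t)=\E[Y(t)1\{q(t)=s\}],\quad
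z_{i,s}(t)=\E[Z_i(t)1\{q(t)=s\}].
\end{equation}
We collect them in $\mathbf{m}=[\mathbf{a}_1,\ldots,\mathbf{a}_N,\mathbf{y},\mathbf{z}_1,\ldots,\mathbf{z}_N]$.

For a condition $C$ on the state, $\bd_C$ is its indicator row vector and $\mathbf{1}_C=\bd_C^{\top}$. The all-ones column is $\mathbf{1}$, and $\odot$ is the entrywise product. The completion matrix $\mathbf{M}^{(\comp)}(t)$ has entry $\mu_{J(s)}(t)$ at $(s,\mathrm{dest}(s))$ for each busy state $s$, and zeros elsewhere. Selecting rows gives
\begin{equation}\label{eq:M}
\mathbf{M}^{(i)}=\mathrm{diag}(\bd_{J=i})\,\mathbf{M}^{(\comp)},\qquad
\mathbf{M}^{(\nxt=i)}=\mathrm{diag}(\bd_{\nxt=i})\,\mathbf{M}^{(\comp)}.
\end{equation}

\section{Main Results}
\subsection{Governing Equations for the Age Moments}

The following is the main theorem of~\cite{klu}. We omit the time argument in the ODEs.

\begin{theorem}[Age Equations and Performance Metrics]\label{thm:main}
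In the model of Section~\ref{sec:model}, the following equations hold for each class $i$:
\begin{align}
\dot{\mathbf{a}}_i&=\mathbf{p}+\mathbf{a}_i\mathbf{Q}+(\mathbf{y}-\mathbf{a}_i)\mathbf{M}^{(i)},\label{eq:a}\\
\dot{\mathbf{y}}&=\mathbf{p}\odot\bd_{J\ne0}+\mathbf{y}\mathbf{Q}+(\mathbf{z}^{\nxt}-\mathbf{y})\mathbf{M}^{(\comp)},\label{eq:y}\\
\dot{\mathbf{z}}_i&=\mathbf{p}\odot\bd_{B_i=1}+\mathbf{z}_i\mathbf{Q}-\lambda_i(\mathbf{z}_i\odot\bd_{B_i=1})-\mathbf{z}_i\mathbf{M}^{(\nxt=i)},\label{eq:z}
\end{align}
where $\mathbf{z}^{\nxt}=\sum_{k=1}^N\mathbf{z}_k\odot\bd_{\nxt=k}$. Together with $\dot{\mathbf{p}}=\mathbf{p}\mathbf{Q}$, they form a closed linear system with $T$-periodic coefficients. Moreover,
\begin{equation}\label{eq:metrics}
\bar\Delta_i(t)=\mathbf{a}_i(t)\mathbf{1},\qquad
\hat\Delta_i(t)=\frac{\mathbf{a}_i(t)\mathbf{1}_{J=i}}{\mathbf{p}(t)\mathbf{1}_{J=i}}.
\end{equation}
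The second identity holds whenever its two sides are defined, that is, when $\pi_i(t)>0$ and $\Pr\{\mathcal{E}_i(t,t+h)\}>0$ for all $h>0$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The proof explains the form of the equations. In each of \eqref{eq:a}--\eqref{eq:z}, the first term gives the probability that a packet is present to grow older. The remaining terms are those of the forward equation for the position of a single packet.

\subsection{Convergence to the Periodic Steady State}

Write $\mathbf{x}=[\mathbf{m},\mathbf{p}]$. As in~\cite[App.~B]{klu}, we consider the system on the invariant affine space $\mathcal{X}=\{\mathbf{x}:\mathbf{p}\mathbf{1}=1\}$. No sign or support restrictions are placed on its vectors.

\begin{theorem}[Existence, Uniqueness, and Convergence]\label{thm:pss}
Suppose that
\begin{equation}\label{eq:positive}
\int_0^T\lambda_i(t)\,dt>0\quad\text{and}\quad\int_0^T\mu_i(t)\,dt>0\qquad\text{for all }i.
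\end{equation}
Then the system of Theorem~\ref{thm:main} has exactly one $T$-periodic solution $\mathbf{x}^\star$ in $\mathcal{X}$. There are constants $C\ge1$ and $\gamma>0$ such that every solution in $\mathcal{X}$ obeys
\begin{equation}\label{eq:decay}
\|\mathbf{x}(t)-\mathbf{x}^\star(t)\|_2\le Ce^{-\gamma t}\|\mathbf{x}(0)-\mathbf{x}^\star(0)\|_2,\qquad t\ge0.
\end{equation}
If \eqref{eq:positive} fails, then some solution in $\mathcal{X}$ is unbounded, so no periodic solution attracts all of them.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:pss}.
\end{proof}

Condition \eqref{eq:positive} is not stated in~\cite[Theorem~2]{klu}, although the numerical example there satisfies it. The proof in~\cite{klu} relies on its Lemma~1(ii), which asserts in particular that all row sums of $\mathbf{Q}-\mathbf{M}^{(i)}$ are strictly negative. The sum of row $s$ is in fact $-\mu_i(t)1\{J(s)=i\}$. It vanishes in the idle state, and in every state during an outage. We therefore establish contraction over several periods instead of at each instant.

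\subsection{The Gap Between Mean and Peak Age}

We also recover the gap identity of~\cite{klu}. Put $\Delta_i^c(t)=\E[\Delta_i(t)\mid J(t)\ne i]$.

\begin{proposition}[Gap Identity]\label{prop:gap}
If $\hat\Delta_i(t)$ is defined and $0<\pi_i(t)<1$, then
\begin{equation}
\hat\Delta_i(t)-\bar\Delta_i(t)=(1-\pi_i(t))\bigl(\hat\Delta_i(t)-\Delta_i^c(t)\bigr).
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:rest}.
\end{proof}

\section{Numerical Solution}

Let $\mathbf{F}$ be the matrix that advances a solution by one period, so that $\mathbf{x}(T)=\mathbf{x}(0)\mathbf{F}$. The method proposed in~\cite{klu} for computing $\mathbf{x}^\star(0)$ is the relaxed iteration
\begin{equation}\label{eq:iteration}
\mathbf{x}^{(j+1)}=(1-\alpha)\mathbf{x}^{(j)}+\alpha\,\mathbf{x}^{(j)}\mathbf{F},\qquad 0<\alpha\le1.
\end{equation}
It preserves $\mathcal{X}$, so the renormalization step used there has no effect in exact arithmetic.

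\begin{corollary}\label{cor:iteration}
Under \eqref{eq:positive}, the iteration \eqref{eq:iteration} converges geometrically to $\mathbf{x}^\star(0)$ from every starting point in $\mathcal{X}$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:rest}.
\end{proof}

\section{Conclusion}

The age equations of~\cite{klu} close because each recorded age belongs to a packet, and the position of that packet forms a finite Markov chain together with the queue state. Integrating the transition matrix of this chain gives the moments. When every rate has a positive integral over a period, the queue can empty and every packet is eventually displaced, which gives exponential convergence to the periodic steady state.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{The Tagged Chain}

Call the monitors, the server, and the buffers \textit{slots}, and denote them by $\mon_i$, $\srv$, and $\buf_i$. Place a tag in any slot and let it move as a packet would:
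\begin{itemize}
\item From $\buf_i$, it moves to $\srv$ at a completion in a state with $\nxt(s)=i$. It is erased by a class-$i$ arrival that finds $B_i=1$.
\item From $\srv$, it moves to $\mon_i$ at a class-$i$ completion.
\item In $\mon_i$, it is erased by a class-$i$ completion.
\end{itemize}
At all other rings it stays in place. A tag placed in an occupied slot thus accompanies that packet until the packet is discarded or displaced.

The pair (slot of the tag, queue state), with one absorbing state added for erasure, is a finite chain driven by the clocks. Let $\mathbf{G}(t)$ and $\mathbf{P}(u,t)$ be its generator and transition matrix with the absorbing state deleted. By \eqref{eq:forward}, $\partial_t\mathbf{P}(u,t)=\mathbf{P}(u,t)\mathbf{G}(t)$ and $\mathbf{P}(u,u)=\mathbf{I}$. The three rules give the blocks
\begin{equation}\label{eq:G}
\begin{aligned}
\mathbf{G}_{\buf_i,\buf_i}&=\mathbf{Q}-\mathbf{M}^{(\nxt=i)}-\lambda_i\,\mathrm{diag}(\bd_{B_i=1}),
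&\qquad \mathbf{G}_{\buf_i,\srv}&=\mathbf{M}^{(\nxt=i)},\\
\mathbf{G}_{\srv,\srv}&=\mathbf{Q}-\mathbf{M}^{(\comp)},
&\mathbf{G}_{\srv,\mon_i}&=\mathbf{M}^{(i)},\\
\mathbf{G}_{\mon_i,\mon_i}&=\mathbf{Q}-\mathbf{M}^{(i)},
\end{aligned}
\end{equation}
and all other blocks are zero. Indeed, a diagonal block is $\mathbf{Q}$ without the completions that take the tag out of that slot. For a buffer, replacement adds an exit rate that $\mathbf{Q}$ does not record.

\subsection{The Age Moments}

Let $X_\ell(t)$ be the age of the packet in slot $\ell$, or zero if the slot is empty. Let $O_k(u)$ indicate that slot $k$ is occupied at time $u$. Let $I_{k\ell}(u,t)$ indicate that a tag placed in slot $k$ at time $u$ is in slot $\ell$ at time $t$. The age of a packet is its age at time $0$, if it was present then, plus the time in $[0,t]$ during which it has occupied some slot. Hence
\begin{equation}\label{eq:path}
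X_\ell(t)=\sum_k X_k(0)\,I_{k\ell}(0,t)+\int_0^t\sum_k O_k(u)\,I_{k\ell}(u,t)\,du.
\end{equation}
If slot $\ell$ is empty at time $t$, both sides are zero.

Multiply \eqref{eq:path} by $1\{q(t)=s\}$ and take expectations. The rings after time $u$ are independent of the history up to $u$. Given that history, $I_{k\ell}(u,t)1\{q(t)=s\}$ therefore has mean $[\mathbf{P}(u,t)]_{(k,q(u)),(\ell,s)}$. All terms are nonnegative, so Tonelli's theorem gives
\begin{equation}\label{eq:duhamel}
\boxed{\ \mathbf{m}(t)=\mathbf{m}(0)\mathbf{P}(0,t)+\int_0^t\mathbf{n}(u)\mathbf{P}(u,t)\,du,\ }
\end{equation}
where $n_{k,s}(u)=\E[O_k(u)1\{q(u)=s\}]$, that is,
\begin{equation*}
\mathbf{n}=[\,\mathbf{p},\ldots,\mathbf{p},\ \mathbf{p}\odot\bd_{J\ne0},\ \mathbf{p}\odot\bd_{B_1=1},\ldots,\mathbf{p}\odot\bd_{B_N=1}\,].
\end{equation*}
Equation \eqref{eq:duhamel} is the variation-of-constants formula for
\begin{equation}\label{eq:compact}
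\dot{\mathbf{m}}=\mathbf{n}+\mathbf{m}\mathbf{G}.
\end{equation}
By \eqref{eq:G}, the $\mon_i$, $\srv$, and $\buf_i$ blocks of \eqref{eq:compact} are \eqref{eq:a}, \eqref{eq:y}, and \eqref{eq:z}. For the server block, note that $\sum_k\mathbf{z}_k\mathbf{M}^{(\nxt=k)}=\mathbf{z}^{\nxt}\mathbf{M}^{(\comp)}$ by \eqref{eq:M}.

\subsection{Mean AoI and Mean PAoI}

Summing $a_{i,s}(t)$ over $s$ gives $\bar\Delta_i(t)$. For the peak age, let $\mathcal{S}_h$ be the event that $\mathsf{S}_i$ rings in $(t,t+h)$, and let $\mathcal{D}_h$ be the event that some other clock does. Service is non-preemptive, and rings of $\mathsf{S}_i$ are ignored while $J\ne i$. Thus
\begin{equation*}
\{J(t)=i\}\cap\mathcal{S}_h\ \subseteq\ \mathcal{E}_i(t,t+h)\ \subseteq\ \bigl(\{J(t)=i\}\cup\mathcal{D}_h\bigr)\cap\mathcal{S}_h.
\end{equation*}
In particular, $\Pr\{\mathcal{S}_h\}>0$. The events $\mathcal{S}_h$ and $\mathcal{D}_h$ and the history up to $t$ are mutually independent. For every integrable $W\ge0$ determined by that history, it follows that
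\begin{equation*}
0\le\frac{\E[W1\{\mathcal{E}_i(t,t+h)\}]}{\Pr\{\mathcal{S}_h\}}-\E[W1\{J(t)=i\}]\le\E[W]\Pr\{\mathcal{D}_h\}\longrightarrow0\qquad(h\downarrow0).
\end{equation*}
Apply this to $W=\Delta_i^-(t)$, which equals $\Delta_i(t)$ almost surely, and to $W=1$. The quotient of the two limits is the second identity in \eqref{eq:metrics}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:pss}}\label{app:pss}

\subsection{A Sequence of Rings That Erases Every Tag}

Consider the following sequence of $L=N(N+6)$ rings, read from left to right, with powers denoting repetition:
\begin{equation}\label{eq:word}
(\mathsf{S}_1\cdots\mathsf{S}_N)^{N+1}\ (\mathsf{A}_1^3\mathsf{S}_1^2)\cdots(\mathsf{A}_N^3\mathsf{S}_N^2).
\end{equation}
We claim that, from any state, it leaves the queue idle and erases the tag, even if the tag starts in an empty slot.

The server and buffers hold at most $N+1$ packets. Each round $\mathsf{S}_1\cdots\mathsf{S}_N$ delivers at least one of them unless the queue is idle, so the queue is idle after $N+1$ rounds. From the idle state, $\mathsf{A}_i^3$ starts a service, fills buffer $i$, and then replaces its content. This erases a tag in $\buf_i$. The two completions $\mathsf{S}_i^2$ erase a tag in $\mon_i$ or $\srv$ and return the queue to the idle state. A tag in $\buf_j$ or $\mon_j$ with $j\ne i$ is unaffected and waits for the group of class $j$. This proves the claim.

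Assume \eqref{eq:positive}. With some probability $\varepsilon>0$, each of the first $L$ periods contains exactly one ring, and these rings spell \eqref{eq:word}. Hence the nonnegative matrix $\mathbf{P}(0,LT)$ has row sums at most $1-\varepsilon$.

Likewise, let $\boldsymbol{\Pi}$ be the transition matrix of $q$ over $[0,LT]$. Every entry in its idle column is at least $\varepsilon$. Subtracting $\varepsilon$ from that column leaves a nonnegative matrix with row sums $1-\varepsilon$, and does not change $\mathbf{w}\boldsymbol{\Pi}$ when $\mathbf{w}\mathbf{1}=0$. Therefore
\begin{equation}\label{eq:contract}
\|\mathbf{v}\mathbf{P}(0,LT)\|_1\le(1-\varepsilon)\|\mathbf{v}\|_1\ \text{ for all }\mathbf{v},\qquad
\|\mathbf{w}\boldsymbol{\Pi}\|_1\le(1-\varepsilon)\|\mathbf{w}\|_1\ \text{ if }\mathbf{w}\mathbf{1}=0.
\end{equation}

\subsection{Existence, Uniqueness, and Convergence}

Since $\mathbf{n}$ is linear in $\mathbf{p}$, solutions of the system have the form $\mathbf{x}(t)=\mathbf{x}(0)\boldsymbol{\Phi}(t)$, where $\boldsymbol{\Phi}$ is continuous and $\boldsymbol{\Phi}(T)=\mathbf{F}$. Differences of solutions in $\mathcal{X}$ lie in the invariant subspace $\mathcal{V}=\{[\mathbf{v},\mathbf{w}]:\mathbf{w}\mathbf{1}=0\}$. By periodicity and \eqref{eq:compact},
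\begin{equation*}
\mathbf{F}^L=\boldsymbol{\Phi}(LT)=\begin{bmatrix}\mathbf{P}(0,LT)&\mathbf{0}\\ \ast&\boldsymbol{\Pi}\end{bmatrix}.
\end{equation*}
On $\mathcal{V}$, both diagonal blocks contract by \eqref{eq:contract}. The restriction of $\mathbf{F}$ to $\mathcal{V}$ thus has spectral radius $\rho\le(1-\varepsilon)^{1/L}<1$.

Fix $\mathbf{x}_0\in\mathcal{X}$. For $\mathbf{d}\in\mathcal{V}$, the point $\mathbf{x}_0+\mathbf{d}$ is fixed by $\mathbf{F}$ exactly when $\mathbf{d}(\mathbf{I}-\mathbf{F})=\mathbf{x}_0\mathbf{F}-\mathbf{x}_0$. The right side lies in $\mathcal{V}$, where $\mathbf{I}-\mathbf{F}$ is invertible. There is consequently exactly one fixed point in $\mathcal{X}$, and so exactly one $T$-periodic solution $\mathbf{x}^\star$.

For $t=jT+\theta$ with $0\le\theta<T$,
\begin{equation*}
\mathbf{x}(t)-\mathbf{x}^\star(t)=\bigl(\mathbf{x}(0)-\mathbf{x}^\star(0)\bigr)\mathbf{F}^j\boldsymbol{\Phi}(\theta).
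\end{equation*}
Choose $\gamma>0$ with $e^{-\gamma T}>\rho$. The norm of $\mathbf{F}^j$ on $\mathcal{V}$ is $O(e^{-\gamma jT})$, and $\boldsymbol{\Phi}$ is bounded on $[0,T]$. This gives \eqref{eq:decay}.

\subsection{Necessity}

Suppose that \eqref{eq:positive} fails for class $i$. Start the queue idle, with all ages zero. Almost surely no class-$i$ packet is ever delivered, so the solution supplied by Theorem~\ref{thm:main} has $\mathbf{a}_i(t)\mathbf{1}=t$ and is unbounded.\hfill$\square$

\section{Proofs of Proposition~\ref{prop:gap} and Corollary~\ref{cor:iteration}}\label{app:rest}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
We follow~\cite{klu}. By \eqref{eq:metrics}, $\hat\Delta_i(t)=\E[\Delta_i(t)\mid J(t)=i]$. Total expectation gives $\bar\Delta_i=\pi_i\hat\Delta_i+(1-\pi_i)\Delta_i^c$, which rearranges to the stated identity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iteration}]
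The error $\mathbf{x}^{(j)}-\mathbf{x}^\star(0)$ lies in $\mathcal{V}$ and is multiplied at each step by $(1-\alpha)\mathbf{I}+\alpha\mathbf{F}$. By Appendix~\ref{app:pss}, the spectral radius of this matrix on $\mathcal{V}$ is at most $1-\alpha+\alpha\rho<1$.
\end{proof}

\end{document}
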